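# Compressed Gradient Methods with Over-Compensation: The Optimal Residual Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed optimization algorithms often compress their messages to save bandwidth, and then converge only to a neighborhood of the solution. Error compensation shrinks this neighborhood. With one worker, step-size $\gamma$ and compression error at most $\epsilon$, the residual error can be reduced to $\gamma\epsilon$. With several workers, the best known guarantee on strongly convex problems is of order $\sqrt\kappa\,\gamma\epsilon$, where $\kappa$ is the condition number. In this paper, we remove the dependence on $\kappa$ and determine the optimal constant. We give a Hessian-free scheme whose residual error is arbitrarily close to $2\gamma\epsilon$ for any number of heterogeneous workers, and to $\frac32\gamma\epsilon$ for two workers. On ill-conditioned problems, it also converges faster than uncompressed gradient descent. Lower bounds for all deterministic schemes show that neither constant can be improved as $\kappa\to\infty$.

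## I. Introduction

Many problems in learning, signal processing and control are solved by workers that repeatedly send gradient information to a server. In high dimensions these transmissions dominate the running time, so the messages are quantized or sparsified. Error compensation [1], [2] limits the resulting loss of accuracy by feeding each compression error into the next message.

Khirirat, Magnússon and Johansson [3] quantified this benefit for compressors with error at most $\epsilon$. For $\gamma=2/(\mu+L)$, their bounds have the form
$$\|x^k-x^\star\|\le\rho^k\|x^0-x^\star\|+C\gamma\epsilon,\qquad \rho=\frac{\kappa-1}{\kappa+1}.$$
Their Hessian-aided scheme attains $C=1$ for one worker and a quadratic objective [3, Theorem 4]. For several workers and general strongly convex objectives, they obtain $C=1+2\kappa$ [3, Theorem 5].

Later work narrowed this gap from both sides. Lin, Kostina and Hassibi [4] evaluate the gradient at an error-corrected point. This gives $C=1$ for non-quadratic objectives, but only with one worker. Sahu *et al.* [5] and Danilova and Gorbunov [6] analyze classical error compensation with many workers. For exact gradients and $\gamma\le1/(4L)$, Theorem 2.2 of [6] gives a residual objective gap of $6L\gamma^2\epsilon^2$ at an averaged iterate, which corresponds to $C=\sqrt{12\kappa}$. To our knowledge, $\sqrt\kappa$ is the best known order for several workers.

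Exact convergence is possible in other models, where the compression error shrinks with the input [7]–[9] or the quantizer is refined over time [4], [10]. We keep the model of [3], in which the resolution and the server update are fixed.

This paper determines how small $C$ can be. For every $\beta\in(1,2]$, we attain $C=2\beta$ for any number of workers and $C=3\beta/2$ for two workers. As $\kappa\to\infty$, this yields
$$\|x^k-x^\star\|\le(1+o(1))\rho^k\|x^0-x^\star\|+(2+o(1))\gamma\epsilon\qquad\text{for all }k.$$
Conversely, a guarantee that does not depend on the number of workers must have $C\ge2-O(\kappa^{-1/2})$, and one for two workers must have $C\ge\frac32-O(\kappa^{-1})$.

Our algorithm uses three known ideas:

- Feedback with a coefficient $\beta>1$, decoded with geometric weights, is $\beta$-encoding [11], [12].
- NEOLITHIC [9] spends several rounds on each gradient of an accelerated method, with contractive or unbiased compressors.
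- Our outer iteration is the method of similar triangles [13]. Accelerated methods with gradient errors are studied in [14], [15].

The new element is an arrangement that keeps *every* server iterate within the optimal radius, together with the lower bounds that identify this radius. The lower bounds adapt the cut-and-paste technique of communication complexity [16].

**Notation and definitions.** The Euclidean norm is $\|\cdot\|$. A differentiable function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz, and $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex. We write $x^\star$ for the minimizer, $f^\star=f(x^\star)$, $R=\|x^0-x^\star\|$ and $\kappa=L/\mu>1$. We use the standard fact that $x\mapsto x-\gamma\nabla f(x)$ is a contraction for such $f$ when $0<\gamma\le2/(\mu+L)$.

## II. Motivation and Preliminary Results

We describe the communication architecture in § II-A and the guarantees that we study in § II-B.

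### A. Distributed Optimization with Compressed Gradients

We consider the problem
$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where each $f_i$ is $L$-smooth and known only to worker $i$, and $f$ is $\mu$-strongly convex. The local functions need not be similar.

**Definition 1** ([3]). A map $Q:\mathbb R^d\to\mathbb R^d$ is an *$\epsilon$-compressor* if $\|Q(v)-v\|\le\epsilon$ for all $v$.

In round $k$, the server broadcasts $x^k$. Worker $i$ forms an input $v_i^k$ and sends $q_i^k=Q_i^k(v_i^k)$, where $Q_i^k$ is an arbitrary $\epsilon$-compressor. The server update and the compression errors are
$$x^{k+1}=x^k-\frac\gamma n\sum_{i=1}^nq_i^k,\qquad e_i^{k+1}=v_i^k-q_i^k,\tag{2}$$
with $e_i^0=0$. We write $e^k=\frac1n\sum_ie_i^k$.

### B. Error Compensation Schemes

**Definition 2.** A *scheme* is a collection of deterministic rules that compute $v_i^k$ from $f_i$, the broadcasts $x^0,\dots,x^k$ and the local errors $e_i^1,\dots,e_i^k$. The rules may depend on $i,k,n,\gamma,\epsilon,\mu$ and $L$.

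Classical compensation uses $v_i^k=\nabla f_i(x^k)+e_i^k$. Hessian-aided compensation uses $v_i^k=\nabla f_i(x^k)+(I-\gamma\nabla^2f_i(x^k))e_i^k$. We compare schemes through guarantees of the form
$$\|x^k-x^\star\|\le b_kR+C\gamma\epsilon\quad\text{for all }k\ge0,\qquad 0\le b_k\le M,\quad b_k\to0.\tag{3}$$
Theorems 4 and 5 of [3] are of this form with $M=1$.

## III. The Limits of Error Compensation

We first show that a sharper analysis of the existing schemes cannot remove the factor $\sqrt\kappa$. We then give lower bounds for all schemes.

### A. Existing Schemes

Let $0<\gamma\le2/(\mu+L)$, $d=2$, $w=(1,0)$ and $Q(v)=v+\epsilon\,\mathrm{sign}(v_1)w$. Define
$$H_\pm=\mu\begin{pmatrix}1+\rho\kappa&\mp\rho\sqrt\kappa\\ \mp\rho\sqrt\kappa&1+\rho\end{pmatrix},\qquad D_\kappa=\frac{\rho\sqrt\kappa}{1+\rho}=\frac{\kappa-1}{2\sqrt\kappa}.$$
Both matrices have eigenvalues $\mu$ and $L$.

**Example 1** (Hessian-aided compensation). Two workers hold $f_\pm(x)=\frac12x^TH_\pm x\pm Gx_1$, so $x^\star=0$. Let $H=(H_++H_-)/2$. If their errors always equal $\mp\epsilon w$, then $x^1=(I-\gamma H)x^0$ and
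$$x^{k+1}=(I-\gamma H)x^k+\gamma^2\epsilon\mu\rho\sqrt\kappa\,(0,1),\qquad k\ge1.$$
This sequence is bounded and does not depend on $G$. For large $G$, the first coordinates of the inputs therefore have signs $\pm$, and the errors are as assumed. The iterates converge to $(0,D_\kappa\gamma\epsilon)$.

Thus Hessian-aided compensation accumulates errors on quadratic problems as soon as there are two workers. The same holds if each worker applies the rule $v_i^k=\nabla f_i(x^k-\gamma e_i^k)+e_i^k$ of [4], since the two rules agree on quadratics.

**Example 2** (Classical compensation). All workers hold
$$f(x)=\tfrac\mu2\|x\|^2+\tfrac{L-\mu}2\operatorname{dist}(x,\mathcal K)^2,\qquad\mathcal K=\{x:\sqrt\kappa|x_1|\le x_2\}.$$
This function is $L$-smooth and $\mu$-strongly convex, with $x^\star=0$. Put $a=\gamma\epsilon/(1-\gamma(\mu+L)/4)>\gamma\epsilon$ and $P^k=a((-1)^k,D_\kappa)$.

The point $P^0$ projects onto the face $\sqrt\kappa x_1=x_2$ of $\mathcal K$, so $\nabla f(P^0)=H_+P^0=\frac{a(\mu+L)}2w$. By symmetry, the contraction $T=I-\gamma\nabla f$ satisfies $T(P^k)=P^{k+1}+2(-1)^k\gamma\epsilon w$.

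Start at $x^0=P^0$. Then $e^1=-\epsilon w$ and $\|x^1-P^1\|=\gamma\epsilon$. Suppose that $e^k=(-1)^k\epsilon w$ and $\|x^k-P^k\|\le\gamma\epsilon$. The first coordinate of $x^k$ has sign $(-1)^k$. So does that of the input, because $f$ is convex and even in $x_1$. Hence $e^{k+1}=-e^k$ and $x^{k+1}-P^{k+1}=T(x^k)-T(P^k)$. By induction, $x^k-P^k\to0$, so $\lim_k\|x^k\|\ge D_\kappa\gamma\epsilon$.

### B. Limits of All Schemes: Lower Bounds

**Theorem 1.** *Let $\gamma,\epsilon>0$, $n\ge2$ and $\tau=\sqrt{(M+1)/\kappa}$. Consider problem (1) with scalar quadratics $f_i$ whose curvatures lie in $[\mu,L]$.*

*a) If a scheme satisfies (3) for all such problems and all $\epsilon$-compressors $Q_i^k$, then*
$$C\ge1+\frac{\lfloor n/2\rfloor}n-\frac{3(M+1)}{\kappa-1}.$$

*b) If, in addition, $b_K\le\frac12$ for some $K\ge1$ and $n\ge\lceil1/\tau\rceil^2\lceil K/\tau\rceil^K$, then*
$$C\ge2-8\tau.$$

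*c) Suppose that all workers use the same rule. If (3) holds for all such problems under rounding to the nearest multiple of $2\epsilon$, then $C\ge2-2/n-4\tau$.*

*Proof.* See Appendix B. ∎

Part a) shows that, for large $\kappa$, the constant $C=1$ cannot be extended to two workers by any scheme, even one with full knowledge of the local functions. Part b) applies to every guarantee in which $b_k$ and $C$ do not depend on $n$. Part c) shows that, under identical rules, the constant 2 already appears for moderate $n$ and one fixed quantizer.

These bounds concern guarantees that hold in every round. They are not statements about the limiting error alone.

## IV. Over-Compensated Gradient Compression

In § IV-A we introduce the scheme and state the main result. We treat two workers in § IV-B, stochastic gradients in § IV-C and the computational cost in § IV-D.

### A. Over-Compensation: Algorithm and Main Result

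A single worker knows the error in the server's iterate and can subtract it. With several workers, nobody knows the average error $e^k$. We therefore shape the errors so that everyone can filter them out using only the broadcasts.

Fix $\beta\in(1,2]$ and divide the rounds into blocks of length $m$. At the start of block $t$, all workers know a common point $y^t$ and compute $g_i^t=\nabla f_i(y^t)$. In rounds $k=tm,\dots,tm+m-1$ they use
$$v_i^k=g_i^t+\frac{x^k-y^t}\gamma+\beta_ke_i^k,\qquad \beta_k=\begin{cases}0&k=tm,\\ \beta&\text{otherwise.}\end{cases}\tag{4}$$
With $g^t=\frac1n\sum_ig_i^t$, the server update (2) becomes
$$x^{k+1}=y^t-\gamma g^t+\gamma(e^{k+1}-\beta_ke^k).\tag{5}$$
Every iterate of the block is thus within $(1+\beta)\gamma\epsilon$ of an exact gradient step from $y^t$.

Under geometric weights, the errors in (5) telescope. With $W=\sum_{j=0}^{m-1}\beta^j$, every worker can compute
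$$\hat g^t:=\frac1{\gamma W}\sum_{j=1}^m\beta^{m-j}(y^t-x^{tm+j})=g^t-\frac{e^{(t+1)m}}W.\tag{6}$$
The error of this estimate is at most $\epsilon/W$, which is exponentially small in $m$.

The workers use $\hat g^t$ to choose the next common point. Let
$$A_t=\sinh^2(\omega t),\qquad B_t=\cosh^2(\omega t),\qquad a_t=A_{t+1}-A_t=B_{t+1}-B_t.$$
Starting from $u^0=z^0=x^0$, each worker runs
$$\begin{aligned}y^t&=(A_tu^t+a_tz^t)/A_{t+1},\\ z^{t+1}&=\big(B_tz^t+a_t(y^t-\hat g^t/\mu)\big)/B_{t+1},\\ u^{t+1}&=(A_tu^t+a_tz^{t+1})/A_{t+1}.\end{aligned}\tag{7}$$
The parameters are
$$m=\left\lceil\frac{\log(1+3\kappa)}{\log\beta}\right\rceil,\qquad\omega=\operatorname{arcsinh}\frac1{2\sqrt\kappa}.\tag{8}$$

**Theorem 2.** *Consider problem (1) with any $n\ge1$ and any $\epsilon$-compressors. Let $1/L\le\gamma\le2/(\mu+L)$ and $\beta\in(1,2]$. For all $k\ge1$, the iterates of (2) under the scheme (4), (6)–(8) satisfy*
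$$\|x^k-x^\star\|\le\frac{R}{\cosh^2(\omega t/2)}+2\beta\gamma\epsilon,\qquad t=\lceil k/m\rceil-1.$$
*Moreover, all compressor inputs satisfy $\|v_i^k\|\le\|\nabla f_i(x^\star)\|+3LR+8\epsilon$.*

*Proof.* See Appendix C. ∎

The theorem gives (3) with $M=1$, and with $b_k$ and $C$ independent of $n$ and $d$. By Theorem 1b), the infimum of $C$ over all such guarantees lies in $[2-12/\sqrt\kappa,\,2]$.

For fixed $\beta$, the first term decays like $\exp(-\Omega(k/(\sqrt\kappa\log\kappa)))$. This leaves room to let $\beta$ tend to one while keeping the rate of gradient descent.

**Corollary 1.** *Take $\beta=1+\kappa^{-1/4}$ in Theorem 2. For all $\kappa$ above an absolute constant and all $k\ge0$,*
$$\|x^k-x^\star\|\le\big(1+O(\kappa^{-1/4}\log\kappa)\big)\rho^kR+(2+2\kappa^{-1/4})\gamma\epsilon,$$
*where the implied constant is absolute.*

*Proof.* See Appendix C. ∎

**Remark 1** (Comparison with earlier schemes). Corollary 1 replaces the constant $1+2\kappa$ of [3, Theorem 5] by $2+o(1)$, with the same server update, step-size and compressor. The earlier schemes have $C\ge D_\kappa$ by Examples 1 and 2.

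The gain does not come from magnifying the inputs, which would amount to using a finer quantizer. The first uncompressed gradient can already have norm $\|\nabla f_i(x^\star)\|+LR$. A rounding quantizer sized for that worst case needs only $O(1)$ additional bits per coordinate to carry our inputs.

### B. Two Workers

When $n=2$, each worker recovers the other's message from $q_1^k+q_2^k=2(x^k-x^{k+1})/\gamma$. The workers can then take turns to compensate.

Use blocks of length $2m$, and put $k_i=2tm+(i-1)m$ in block $t$. Worker $i$ follows (4), with coefficient $\beta$ in rounds $k_i<k<k_i+m$ and coefficient $0$ in all other rounds. Both workers run (7) with $\hat g^t=(\hat g_1^t+\hat g_2^t)/2$, where
$$\hat g_i^t=\frac1W\sum_{j=0}^{m-1}\beta^{m-1-j}\Big(q_i^{k_i+j}-\frac{x^{k_i+j}-y^t}\gamma\Big).\tag{9}$$

**Theorem 3.** *Let $n=2$. Under the assumptions of Theorem 2, this scheme satisfies, for all $k\ge1$,*
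$$\|x^k-x^\star\|\le\frac R{\cosh^2(\omega t/2)}+\frac{3\beta}2\gamma\epsilon,\qquad t=\lceil k/(2m)\rceil-1.$$

*Proof.* See Appendix D. ∎

By Theorem 1a), the optimal constant for two workers and $M=1$ therefore lies in $[\frac32-\frac6{\kappa-1},\,\frac32]$.

### C. Stochastic Gradients

Now let $g_i^t$ in (4) be the average of $m$ stochastic gradients at $y^t$, which amounts to one sample per round. Given the past, we assume that the $nm$ samples of a block are independent and unbiased, each with variance at most $\sigma^2$.

**Theorem 4.** *In the setting of Theorem 2, let $m$ be at least its value in (8), and let $\omega>0$ be at most its value in (8). Then, for $k\ge1$ and $t=\lceil k/m\rceil-1$,*
$$\big(\mathbf E\|x^k-x^\star\|^2\big)^{1/2}\le\frac R{\cosh^2(\omega t/2)}+\Big(\gamma+\frac{2\sqrt\omega}\mu\Big)\frac\sigma{\sqrt{nm}}+2\beta\gamma\epsilon.$$

*Proof.* See Appendix E. ∎

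Gradient noise leaves the compression term unchanged. When converted to distances, the corresponding terms in [3, Theorem 6b)] and [6] are at least $2\kappa\gamma\epsilon$ and $\sqrt{12\kappa}\,\gamma\epsilon$. Those results concern averaged iterates and smaller step-sizes.

### D. Algorithm Complexity

Each worker stores a constant number of vectors and performs $O(d)$ operations per round, apart from gradient evaluation and compression. With exact gradients, it evaluates one gradient per block. Hessian-aided compensation needs a gradient and a Hessian-vector product in every round. Our scheme uses $\mu$ and $L$, but not $\epsilon$, $R$ or a bound on the heterogeneity.

## V. Numerical Comparison of the Bounds

The table evaluates the formulas above for $\gamma=2/(\mu+L)$ and $\beta=3/2$; it does not report experiments. The last two rows give the asymptotic number of rounds per factor $e$ in the first term of (3).

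| | $\kappa=10^2$ | $\kappa=10^4$ | $\kappa=10^6$ |
|---|---|---|---|
| $C$ in [3, Theorem 5] | 201 | 20,001 | 2,000,001 |
| Lower bound $D_\kappa$ for earlier schemes | ≈5 | ≈50 | ≈500 |
| $C$ in Theorem 2 | 3 | 3 | 3 |
| Rounds in [3]: $1/\log(1/\rho)$ | ≈50 | ≈5,000 | ≈500,000 |
| Rounds in Theorem 2: $m/\omega$ | ≈300 | ≈5,200 | ≈74,000 |

The residual error improves in every column. The guaranteed rate is slower than $\rho^k$ for moderate $\kappa$ and faster for large $\kappa$.

## VI. Conclusion

We showed that compression errors need not accumulate on smooth strongly convex problems, for any number of heterogeneous workers. As $\kappa\to\infty$, the optimal residual error is $\frac32\gamma\epsilon$ for two workers and $2\gamma\epsilon$ for guarantees that are uniform in the number of workers. Over-compensation approaches both values without second-order information.

Two questions remain open. One is the exact constant for each fixed $n\ge3$, which asymptotically lies between $1+\lfloor n/2\rfloor/n$ and $2$. The other is whether the factor $\log\kappa$ in the accelerated rate is necessary.

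## References

[1] F. Seide, H. Fu, J. Droppo, G. Li and D. Yu, "1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs," *Interspeech*, 2014.

[2] S. U. Stich, J.-B. Cordonnier and M. Jaggi, "Sparsified SGD with memory," *NeurIPS*, 2018.

[3] S. Khirirat, S. Magnússon and M. Johansson, "Compressed gradient methods with Hessian-aided error compensation," arXiv:1909.10327.

[4] C.-Y. Lin, V. Kostina and B. Hassibi, "Differentially quantized gradient methods," arXiv:2002.02508.

[5] A. N. Sahu, A. Dutta, A. M. Abdelmoniem, T. Banerjee, M. Canini and P. Kalnis, "Rethinking gradient sparsification as total error minimization," *NeurIPS*, 2021.

[6] M. Danilova and E. Gorbunov, "Distributed methods with absolute compression and error compensation," arXiv:2203.02383.

[7] P. Richtárik, I. Sokolov and I. Fatkhullin, "EF21: A new, simpler, theoretically better, and practically faster error feedback," *NeurIPS*, 2021.

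[8] D. Berg Thomsen, A. Taylor and A. Dieuleveut, "A tight theory of error feedback algorithms in distributed optimization," arXiv:2605.31594.

[9] Y. He, X. Huang, Y. Chen, W. Yin and K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," arXiv:2305.07612.

[10] S. Magnússon, H. Shokri-Ghadikolaei and N. Li, "On maintaining linear convergence of distributed learning and optimization under limited communication," arXiv:1902.11163.

[11] I. Daubechies, R. DeVore, C. S. Güntürk and V. Vaishampayan, "A/D conversion with imperfect quantizers," *IEEE Trans. Inf. Theory*, 2006.

[12] E. Chou and C. S. Güntürk, "Distributed noise-shaping quantization: I. Beta duals of finite frames and near-optimal quantization of random measurements," arXiv:1405.4628.

[13] A. V. Gasnikov and Yu. E. Nesterov, "Universal method for stochastic composite optimization problems," *Comput. Math. Math. Phys.*, 58(1), 2018.

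[14] M. B. Cohen, J. Diakonikolas and L. Orecchia, "On acceleration with noise-corrupted gradients," *ICML*, 2018.

[15] A. Vasin, A. Gasnikov and V. Spokoiny, "Stopping rules for accelerated gradient methods with additive noise in gradient," WIAS Preprint 2812, 2021.

[16] E. Kushilevitz and N. Nisan, *Communication Complexity*, Cambridge University Press, 1997.

## Appendix A: A Useful Lemma

The following lemma bounds the common points without a $\kappa$-dependent factor in front of $R$. Step 2 of its proof is the standard similar-triangles argument [13].

**Lemma 1.** *Let $f$ be $L$-smooth and $\mu$-strongly convex, and let $0<\sinh\omega\le1/(2\sqrt\kappa)$. Run (7) with $\hat g^t=\nabla f(y^t)+\xi^t+\zeta^t$. Assume that $\|\zeta^t\|\le\delta$ and that, given the past, $\xi^t$ has mean zero and second moment at most $s^2$. Then*
$$\big(\mathbf E\|y^t-x^\star\|^2\big)^{1/2}\le\frac R{\cosh^2(\omega t/2)}+E,\qquad E=\frac{2s\sqrt\omega+3\delta}\mu.$$

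*Proof.* **Step 1: the weights.** We have $a_t=\sinh(\omega)\sinh(\omega(2t+1))$ and $\sinh(\omega(2t+1))\le2\sinh(\omega(t+1))\cosh(\omega t)$. This gives the first of the inequalities
$$\kappa a_t^2\le A_{t+1}B_t,\qquad\frac{a_t}{\sqrt{B_{t+1}}}\le2\big(\sqrt{B_{t+1}}-\sqrt{B_t}\big),\qquad\frac{a_t}{B_{t+1}}\le2\omega.\tag{10}$$
The second follows by factoring $B_{t+1}-B_t$. The third follows from $B_t/B_{t+1}\ge e^{-2\omega}$.

**Step 2: an exact step.** Define
$$\Phi_t(u,z)=\frac{2A_t}\mu\big(f(u)-f^\star\big)+B_t\|z-x^\star\|^2.$$
We drop the index $t$ and use primes for $t+1$. Let $(u^\circ,z^\circ)$ be the result of (7) with the exact gradient. Put
$$\ell(x)=f(y)-f^\star+\langle\nabla f(y),x-y\rangle,\qquad\psi(x)=B\|x-z\|^2+a\Big(\frac2\mu\ell(x)+\|x-y\|^2\Big).$$
The quadratic $\psi$ has minimizer $z^\circ$ and Hessian $2B'I$. Strong convexity gives $\frac2\mu\ell(x^\star)+\|x^\star-y\|^2\le0$, so
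$$\psi(z^\circ)+B'\|z^\circ-x^\star\|^2=\psi(x^\star)\le B\|z-x^\star\|^2.$$
Since $u^\circ-y=(a/A')(z^\circ-z)$, smoothness, convexity and (10) give
$$\begin{aligned}\frac{2A'}\mu\big(f(u^\circ)-f^\star\big)&\le\frac{2A}\mu\ell(u)+\frac{2a}\mu\ell(z^\circ)+\frac{\kappa a^2}{A'}\|z^\circ-z\|^2\\&\le\frac{2A}\mu\big(f(u)-f^\star\big)+\psi(z^\circ).\end{aligned}$$
Adding the two inequalities yields $\Phi_{t+1}(u^\circ,z^\circ)\le\Phi_t(u,z)$.

**Step 3: an inexact step.** If the gradient has error $h$, the new potential is
$$F(h)=\Phi_{t+1}\big(u^\circ-(a/A')\lambda h,\ z^\circ-\lambda h\big),\qquad\lambda=\frac a{\mu B'}.$$
Let $N_t^2=2a^2/(\mu^2B')$. By (10), $(\kappa a^2/A'+B')\lambda^2\le N_t^2$. Smoothness therefore gives
$$F(h+h')\le F(h)+\langle\nabla F(h),h'\rangle+N_t^2\|h'\|^2.\tag{11}$$
Since $F\ge0$, minimizing the right side over $h'$ shows that $\|\nabla F(h)\|\le2N_t\sqrt{F(h)}$. Substituting this in (11) gives
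$$\sqrt{F(\xi^t+\zeta^t)}\le\sqrt{F(\xi^t)}+N_t\delta.$$
Inequality (11) also shows that the conditional mean of $F(\xi^t)$ is at most $F(0)+N_t^2s^2$.

Let $\varphi_t=(\mathbf E\Phi_t(u^t,z^t))^{1/2}$, so that $\varphi_0=R$. Step 2 and Minkowski's inequality give $\varphi_{t+1}\le(\varphi_t^2+N_t^2s^2)^{1/2}+N_t\delta$. By induction,
$$\varphi_t\le\Big(R^2+s^2\sum_{j<t}N_j^2\Big)^{1/2}+\delta\sum_{j<t}N_j.$$
By (10), $\sum_{j<t}N_j^2\le4\omega B_t/\mu^2$ and $\sum_{j<t}N_j\le3\sqrt{B_t}/\mu$. Hence
$$\big(\mathbf E\|z^t-x^\star\|^2\big)^{1/2}\le\frac{\varphi_t}{\sqrt{B_t}}\le\frac R{\sqrt{B_t}}+E.$$

**Step 4: averaging.** For $t\ge1$, we have $u^t=A_t^{-1}\sum_{j<t}a_jz^{j+1}$, which is a convex combination. By (10) and $A_t=B_t-1$,
$$\big(\mathbf E\|u^t-x^\star\|^2\big)^{1/2}\le\frac{2R(\sqrt{B_t}-1)}{B_t-1}+E=\frac{2R}{1+\sqrt{B_t}}+E.$$
The last bound also holds for $u^0$ and for every $z^t$, and hence for $y^t$. Finally, $(1+\sqrt{B_t})/2=\cosh^2(\omega t/2)$. ∎

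## Appendix B: Proof of Theorem 1

Let $x^0=0$, $r=\gamma\epsilon$ and $c=C-1$. We use three local functions:
$$\text{flat: }\ \tfrac\mu2x^2,\qquad\text{steep: }\ \tfrac L2x^2,\qquad\text{tilted: }\ \tfrac\mu2x^2-gx.$$
If no worker is tilted, then $x^\star=0$. If a fraction $1-\theta$ of the workers is tilted, put $D=(1-\theta)g/\mu$ and $\Lambda=1+\theta(\kappa-1)\ge\theta\kappa$. Then $x^\star=D$ when the other workers are flat, and $x^\star=D/\Lambda$ when they are steep. We may choose $D>0$ freely through $g$.

In parts a) and b), any errors in $[-\epsilon,\epsilon]$ can be realized by the compressors $Q_i^k(v)=v-e_i^{k+1}$. In round $k$ of any run, define the nominal next iterate
$$p=x^k-\frac\gamma n\sum_iv_i^k.$$
Both $p+r$ and $p-r$ are possible values of $x^{k+1}$, so (3) implies
$$|p-x^\star|\le b_{k+1}|x^\star|+cr.\tag{12}$$
In particular, $c\ge0$.

### A. Proof of Theorem 1a)

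Let $\theta=\lfloor n/2\rfloor/n\in[\frac13,\frac12]$. It suffices to rule out
$$c<\theta-\frac{M+1}{\theta(\kappa-1)}.$$
Assume this inequality and choose $D$ with $D-D/\Lambda=2r$. Then $D/\Lambda=2r/(\theta(\kappa-1))$, so
$$2cr+(M+1)D/\Lambda<2\theta r.\tag{13}$$

Split the workers into groups of sizes $(1-\theta)n$ and $\theta n$. The first group is flat ($j=0$) or tilted ($j=1$). The second is flat ($l=0$) or steep ($l=1$). The four minimizers are $x^\star_{00}=x^\star_{01}=0$, $x^\star_{10}=D$ and $x^\star_{11}=D/\Lambda$.

We construct four runs with identical broadcasts, in which the errors of the first group depend only on $j$ and those of the second only on $l$. Suppose this has been done before round $k$. The nominal iterates then have the form $p_{jl}=x^k-U_j-V_l$, where $U_j$ and $V_l$ are $\gamma/n$ times the input sums of the two groups. By (12),
$$|V_0-V_1|=|p_{00}-p_{01}|\le2cr,\qquad|U_0-U_1|=|p_{01}-p_{11}|\le2cr+(M+1)D/\Lambda.$$
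Both differences are below $2\theta r$ by (13). The errors of either group can shift its contribution by any amount up to $\theta r$. We use them to move $U_0,U_1$ to their midpoint and $V_0,V_1$ to theirs. This extends the construction by one round.

In every round, $p_{10}-p_{11}=p_{00}-p_{01}$. Applying (12) to all four terms and letting $k\to\infty$ gives
$$2r=D-D/\Lambda\le4cr<4\theta r\le2r,$$
a contradiction. ∎

### B. Proof of Theorem 1b)

Suppose that $c<1-8\tau$, so that $\tau<1/8$. We first find a small group whose curvature can be hidden from all other workers for $K$ rounds.

**Step 1: the invariant.** Let $J=\lceil K/\tau\rceil$ and $\nu_k=\lceil1/\tau\rceil J^{K-k}$. At stage $k=0,\dots,K$ we maintain $\nu_k$ disjoint groups of equal size. Workers outside these groups are called *frozen* and are flat. Each group has two modes, all flat or all steep.

We prescribe errors for the rounds before $k$, for each frozen worker and for each group in each mode. These errors will have the following properties when the broadcasts are zero:

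1. In each round before $k$, the sum of a group's messages is the same in both modes.
2. In each round before $k$, the sum of all messages is zero.

Every assignment of modes to groups then gives a valid run with $x^0=\dots=x^k=0$ and $x^\star=0$.

At stage 0, take groups of size $\lfloor n/\nu_0\rfloor$. This freezes fewer than $\nu_0\le\tau n$ workers. Each later stage will freeze a fraction $1/J$ of the remaining workers. The groups therefore always contain at least
$$(1-\tau)(1-1/J)^Kn\ge(1-2\tau)n\ge cn\tag{14}$$
workers in total.

**Step 2: merging groups.** Consider round $k<K$. Let $S_G^0$ and $S_G^1$ be the input sums of group $G$ in its two modes. By (12), the total input lies in $[-cn\epsilon,cn\epsilon]$ for every assignment of modes. Comparing the largest and smallest totals gives
$$\sum_G|S_G^0-S_G^1|\le2cn\epsilon.$$

Sort the groups by decreasing $|S_G^0-S_G^1|$ and write them, row by row, in an array with $J$ rows and $\nu_{k+1}$ columns. Freeze the groups of the first row in their flat mode. Merge the remaining groups of each column into one new group. Properties 1 and 2 are preserved for the rounds before $k$.

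Each difference in the array below the first row is at most the average of the preceding row. Summing down a column and using (14), we find that every new group satisfies
$$|S_G^0-S_G^1|\le\frac{2cn\epsilon}{\nu_{k+1}}\le2|G|\epsilon.$$

**Step 3: choosing the errors.** For each new group, the interval
$$I_G=\big[\max(S_G^0,S_G^1)-|G|\epsilon,\ \min(S_G^0,S_G^1)+|G|\epsilon\big]$$
is therefore nonempty. Any of its points can be made the message sum of $G$ in both modes. For the set of frozen workers, define the same interval using their single input sum.

The left endpoints of all these intervals add up to at most $cn\epsilon-n\epsilon\le0$. The right endpoints add up to at least $n\epsilon-cn\epsilon\ge0$. We can thus choose one point from each interval so that the total is zero. The corresponding errors establish properties 1 and 2 at stage $k+1$.

**Step 4: the contradiction.** Take one group $G$ of stage $K$ and let $\theta=|G|/n$. By (14) and $\tau<1/8$,
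$$\frac{2\tau}3\le\frac{1-2\tau}{\lceil1/\tau\rceil}\le\theta\le\tau.$$
Run $G$ in its steep mode with the prescribed errors, and make all other workers tilted with $D=4r$. If the broadcasts are zero through round $k<K$, then (12) gives
$$|p|\le cr+\frac{4(M+1)r}{\theta\kappa}\le(c+6\tau)r.$$
The errors of $G$ shift $p$ by at most $\tau r$. The result has magnitude at most $(c+7\tau)r\le(1-\theta)r$, so the errors of the tilted workers can cancel it. This constructs a run with $x^0=\dots=x^K=0$.

Now switch $G$ to its flat mode, and keep the errors of the tilted workers. By property 1 and induction over the rounds, the broadcasts and the messages of the tilted workers do not change. Hence $x^K=0$, although the minimizer is now $4r$. Inequality (3) gives $4r\le2r+Cr$, which contradicts $C<2$. ∎

### C. Proof of Theorem 1c)

We may assume $C<2$. Put $j=\lceil n\tau\rceil$ and $\theta=j/n$. If $j\ge n$, the claimed bound is negative and there is nothing to prove, so let $j<n$.

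If all workers are flat, or all are steep, they send identical messages. Then $x^k\in2r\mathbb Z$ and $|x^k|\le Cr<2r$, so all messages are zero. It follows that a flat or steep worker sends zero as long as all broadcasts have been zero.

Take $j$ flat workers and $n-j$ tilted workers, with $D=2r$. Since $b_k\to0$ and $C<2$, the iterates cannot stay at zero forever. Let $k$ be the first round with a nonzero message. In that round, the flat workers send zero and the tilted workers all send the same nonzero multiple of $2\epsilon$.

Replacing the flat workers by steep ones changes no message through round $k$. For the new problem, (3) gives
$$2(1-\theta)r\le|x^{k+1}|\le\frac{2(M+1)r}{\theta\kappa}+Cr.$$
The claim follows from $\tau\le\theta\le\tau+1/n$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

By (8), $W=(\beta^m-1)/(\beta-1)\ge3\kappa/(\beta-1)$. By (6), Lemma 1 applies with $s=0$ and $\delta=\epsilon/W$, where
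$$\frac{3\delta}\mu\le\frac{(\beta-1)\epsilon}L\le(\beta-1)\gamma\epsilon.\tag{15}$$
For $tm<k\le(t+1)m$, equation (5) and the contraction property give
$$\|x^k-x^\star\|\le\|y^t-x^\star\|+(1+\beta)\gamma\epsilon\le\frac R{\cosh^2(\omega t/2)}+2\beta\gamma\epsilon.$$

To bound the inputs, note that $\|y^t-x^\star\|\le R+(\beta-1)\epsilon/L$ and $1/\gamma\le L$. Hence
$$\|g_i^t\|\le\|\nabla f_i(x^\star)\|+LR+(\beta-1)\epsilon,\qquad\frac{\|x^k-y^t\|}\gamma\le2LR+(3\beta-1)\epsilon.$$
Adding $\|\beta_ke_i^k\|\le\beta\epsilon$ and using $5\beta-2\le8$ proves Theorem 2.

For the corollary, $t\ge k/m-1$ and $4e^\omega<7$ imply
$$\cosh^{-2}(\omega t/2)\le\min\{1,\,7e^{-\omega k/m}\}.$$
Let $\eta=m\log(1/\rho)/\omega$. Here $m=O(\kappa^{1/4}\log\kappa)$, $\log(1/\rho)=O(1/\kappa)$ and $1/\omega=O(\sqrt\kappa)$. Thus $\eta=O(\kappa^{-1/4}\log\kappa)$, and $\eta\le1$ for large $\kappa$. Since $\min\{1,X\}\le X^\eta$ for $X>0$, we obtain $\cosh^{-2}(\omega t/2)\le7^\eta\rho^k$. The case $k=0$ is immediate. ∎

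## Appendix D: Proof of Theorem 3

Let $\beta_i^k\in\{0,\beta\}$ be the coefficient of worker $i$ in round $k$. By (2) and (4),
$$q_i^k-\frac{x^k-y^t}\gamma=g_i^t+\beta_i^ke_i^k-e_i^{k+1}.$$
The sum (9) therefore telescopes to $\hat g_i^t=g_i^t-e_i^{k_i+m}/W$. Hence $\|\hat g^t-g^t\|\le\epsilon/W$, and Lemma 1 and (15) apply as before.

The server update is
$$x^{k+1}=y^t-\gamma g^t+\gamma e^{k+1}-\frac\gamma2\big(\beta_1^ke_1^k+\beta_2^ke_2^k\big).$$
At most one of the two coefficients is nonzero, so the error terms have total norm at most $(1+\beta/2)\gamma\epsilon$. Adding $(\beta-1)\gamma\epsilon$ from (15) gives $\frac{3\beta}2\gamma\epsilon$. ∎

## Appendix E: Proof of Theorem 4

Identities (5) and (6) hold for arbitrary vectors $g_i^t$. Given the past, $\xi^t=g^t-\nabla f(y^t)$ has mean zero and second moment at most $s^2=\sigma^2/(nm)$. Lemma 1 applies with $\zeta^t=-e^{(t+1)m}/W$, since it allows $\zeta^t$ to depend on $\xi^t$.

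For $tm<k\le(t+1)m$, equation (5), the contraction property and Minkowski's inequality give
$$\big(\mathbf E\|x^k-x^\star\|^2\big)^{1/2}\le\big(\mathbf E\|y^t-x^\star\|^2\big)^{1/2}+\gamma s+(1+\beta)\gamma\epsilon.$$
Lemma 1 and (15) complete the proof. ∎
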